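# A global Hartman–Grobman theorem, without normal hyperbolicity, for attracting manifolds with structurally stable dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kvalheim and Sontag showed that an asymptotically stable equilibrium can be linearized on its basin without hyperbolicity, and Jongeneel asked what becomes of such results for general attractors. We answer this for smooth flows and compact attracting submanifolds on which the flow is structurally stable, possibly chaotic. Asymptotic stability then implies that the flow on the whole basin is topologically equivalent to a linear contraction of the normal bundle. No rate of attraction, invariant foliation or asymptotic phase is assumed, and all dimensions are allowed. The equivalence preserves time outside any prescribed neighbourhood of the attractor, and everywhere if the attractor contains no periodic orbit.

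## I. Introduction

For equilibria, stability can replace hyperbolicity in the Hartman–Grobman theorem. Completing an argument of Grüne, Sontag and Wirth [3], Kvalheim and Sontag [2] proved that the flow on the basin of an asymptotically stable equilibrium is topologically conjugate to $\dot z=-z$. Kvalheim [4] gave a parametric version. Jongeneel [1] treated a class of semiflows, for which the conjugacy holds *practically*, that is, outside an arbitrarily small neighbourhood of the equilibrium. He singled out general attractors as the next problem and proposed $\dot x=-\partial_x d(x,A)^2$ as a possible canonical system.

The classical results for an attracting manifold $A$ rely on rates. If $A$ is normally hyperbolic, the flow is conjugate to a linear flow on the normal bundle, near $A$ [5] and on the whole basin [6], [7]. Kvalheim and Arathoon [8] need no rates for their continuous embeddings into linear flows, but they show that such embeddings require an asymptotic phase.

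We show that normal hyperbolicity can be dropped when the flow *inside* $A$ is structurally stable. This covers limit cycles, Morse–Smale flows and Anosov flows. Our running example, on $\mathbb T^2\times\mathbb R$, is

$$
\begin{aligned}
(1+z^2)\dot y_1&=-\sin y_1+z\cos y_2,\\
(1+z^2)\dot y_2&=-\sin y_2+z,\\
(1+z^2)\dot z&=\tfrac12 z\sin^2y_1-z^3 .
\end{aligned}\tag{1}
$$

The torus $\{z=0\}$ is attracting, but all its normal exponents vanish. Theorem II.2 nevertheless gives a global conjugacy between (1) and $\dot y_i=-\sin y_i$, $\dot z=-z$.

Let us explain the difficulty. For an equilibrium, one maps a Lyapunov level set to a sphere by any homeomorphism and extends along orbits. For a manifold $A$, this extension matches the identity on $A$ continuously only if corresponding orbits are uniformly asymptotic to each other. We thus have to assign to each orbit near $A$ an orbit in $A$, although the perturbation it experiences need not be integrable in time. Moreover, this assignment must turn a cross-section of the flow into a sphere bundle.

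The proof has two parts. First, we construct a tubular neighbourhood whose fibres are not invariant, but consist of points with the same asymptotic future. Second, we compress these fibres at sparse times, until the nonlinear and the linear flow have a common cross-section.

Several ideas are borrowed. The injectivity estimate in the first part is modelled on Robbin [9] and Robinson [10]. The linear form of transversality is that of Mañé [12], and our boundary value problem is a variant of least-squares shadowing [14]. The sparse sections are a flow version of the towers of Bonatti and Crovisier [15]. At equilibria we apply [2] on a centre manifold.

*Notation.* Smooth means $C^\infty$, and periodic orbits are nonconstant. We write $v^t$ for the flow of a vector field $v$, and $vf$ for the derivative of a function $f$ along $v$. A *tame ball* is a closed topological ball in $\mathbb R^m$ with bicollared boundary and with $0$ in its interior.

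## II. Main result

**Assumption II.1.** *$X$ is a complete smooth vector field on a manifold $M$, with flow $\varphi$. The set $A\subset M$ is a compact connected smooth submanifold without boundary, of codimension $m\ge1$. It is invariant and asymptotically stable, with basin $B$. The field $v:=X|_A$ satisfies Axiom A and the strong transversality condition.*

The last condition is equivalent to $C^1$ structural stability of $v$ on $A$ [10], [11]. We use the following standard consequences, *e.g.*, see [16], and [17] for smoothing.

- **(S1)** The nonwandering set of $v$ is a disjoint union of hyperbolic basic sets $\Lambda_1,\dots,\Lambda_l$. Each is an equilibrium, or has no equilibria and has dense periodic orbits, finitely many below any given period. Every orbit of $v$ is asymptotic, in phase, to an orbit in some $\Lambda_i$.
- **(S2)** After reordering, there is a smooth $f:A\to[1,l]$ with $f=i$ on $\Lambda_i$ and $vf<0$ elsewhere.
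- **(S3)** Each $T_aA$ is spanned by $v(a)$, the vectors that $Dv^t$ sends to $0$ as $t\to+\infty$, and those that it sends to $0$ as $t\to-\infty$.

Let $\pi:\nu\to A$ be the normal bundle, with any bundle metric and metric connection, and identify $A$ with the zero section. Our canonical flow $\psi^t$ on $\nu$ is parallel transport along $v^t$, multiplied by $e^{-t}$. For a trivial bundle it can be taken to be

$$\dot y=v(y),\qquad \dot z=-z .$$

**Theorem II.2** (A global Hartman–Grobman theorem without normal hyperbolicity). *Let Assumption II.1 hold, let $U$ be a neighbourhood of $A$, and let $\delta\in(0,1)$. There are a homeomorphism $h:B\to\nu$, equal to the identity on $A$, and a continuous $\alpha:\mathbb R\times B\to\mathbb R$ such that*

$$h(\varphi^t x)=\psi^{\alpha(t,x)}h(x),\qquad |\alpha(t,x)-t|\le\delta|t| \tag{2}$$

*for all $t$ and $x$. Moreover:*

*(I) $\alpha(t,x)=t$ along every orbit segment that lies in $A$ or outside $U$.*

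*(II) If $A$ contains no periodic orbit, then $\alpha(t,x)=t$ everywhere.*

Besides standard invariant manifold theory, the proof uses two topological facts.

**(T1)** *An asymptotically stable equilibrium $0$ of a $C^1$ vector field on $\mathbb R^c$ has a smooth strict Lyapunov function whose small sublevel sets are tame balls. If $0$ is an asymptotically stable fixed point of a local diffeomorphism $g$ of $\mathbb R^c$, there are arbitrarily small tame balls $D$ with $g(D)\subset\operatorname{int}D$.*

The first statement is contained in [2]. The second holds because $g$ is locally conjugate to $x\mapsto x/2$, possibly composed with a reflection. This is the topological characterization of dilations [23]. It amounts to the fact that a closed manifold homotopy equivalent to an $\mathbb S^{c-1}$-bundle over the circle, here the orbit space of $g$, is homeomorphic to that bundle. For $c=4$ see [24], and for $c\ge5$ this follows from topological surgery [25].

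**(T2)** *Let $j_a$ be a continuous family of open embeddings of a neighbourhood of a tame ball $D$ into $\{|z|<\bar\varrho\}\subset\mathbb R^m$, fixing $0$, where $a$ ranges over a closed ball. There is a continuous family of homeomorphisms $\kappa_a$, supported in one compact subset of $\{0<|z|<\bar\varrho\}$, that take $j_a(D)$ to a fixed round ball about $0$. This family is homotopic to the identity through families with such support.*

This is the annulus theorem [26] combined with isotopy extension with parameters [27].

### A. A linear boundary value problem

Embed $A$ in some $\mathbb R^q$, and let $R$ be the nearest-point retraction onto $A$. Extend $v$ to a neighbourhood of $A$ as the horizontal lift for the normal connection, minus the radial field. The extended flow commutes with $R$ and contracts its fibres by $e^{-t}$.

Put $J:=Dv$. Put $u:=v$ if $A$ contains a periodic orbit, and $u:=0$ otherwise. For $\xi=(p,w)\in\mathbb R^q\times\mathbb R^q$ and $y\in A$, define

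$$H(y)\xi:=\big(-J(y)^{\mathsf T}p-w,\;\; J(y)w-\langle u(y),p\rangle u(y)\big).$$

**Lemma II.3.** *There are $\mu\in(0,1]$ and $\varepsilon_0,C>0$ with the following property. Let $y:[0,\infty)\to A$ be $C^1$ with $|\dot y-v(y)|\le\varepsilon_0$, and let $g$ be bounded and continuous. Then $\dot\xi=H(y)\xi+g$, $p(0)=p_0$, has a unique bounded solution, and*

$$|\xi(t)|\le Ce^{-2\mu t}|p_0|+C\int_0^\infty e^{-2\mu|t-s|}|g(s)|\,ds .\tag{3}$$

*Proof.* First let $y$ be a full orbit of $v$ and let $g=0$. A solution of $\dot p=-J^{\mathsf T}p$ that is bounded on $\mathbb R$ annihilates every vector that decays in forward or backward time. These include the vectors normal to $A$, and they include $v$ when there are no periodic orbits. By (S3), such a solution vanishes if $\langle u,p\rangle\equiv0$.

Every solution of $\dot\xi=H\xi$ satisfies

$$\tfrac{d}{dt}\langle p,w\rangle=-|w|^2-\langle u,p\rangle^2 .\tag{4}$$

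If $\xi$ is bounded on $\mathbb R$, then $w$ and $\langle u,p\rangle$ are square integrable and Lipschitz, so they tend to $0$ at $\pm\infty$. By the previous paragraph, all limits of translates of $\xi$ at $\pm\infty$ vanish, so $\xi\to0$. Now (4) gives $w\equiv0$ and $\langle u,p\rangle\equiv0$, hence $\xi\equiv0$.

We apply a theorem of Sacker and Sell [13]. A linear flow over a compact base without nonzero bounded orbits has an exponential dichotomy over each minimal set. If the stable dimensions over all minimal sets agree, it has a dichotomy over the whole base. Here the flow preserves $\langle p,w'\rangle-\langle p',w\rangle$, so the stable and unstable spaces are isotropic, and both have dimension $q$. Thus there is a dichotomy over $A$.

A solution that decays in forward time and has $p(0)=0$ satisfies $w\equiv0$ by (4), so it vanishes. Hence the stable spaces are complementary to $\{p=0\}$, uniformly by compactness.

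For small $\varepsilon_0$, the transition maps along $y$ over a long fixed time are uniformly close to hyperbolic maps that preserve the continuous splitting just found. By roughness of dichotomies [21, Sec. 7.6], the equation along $y$ has a dichotomy with uniform constants and nearby stable spaces. Variation of constants gives (3). ∎

### B. Equilibria, periodic orbits and a bundle metric

We first observe that the linearized flow $L^t$ on $\nu=TM|_A/TA$ grows subexponentially, *cf.* [20]:

$$\lim_{t\to\infty}\tfrac1t\log\sup_A\|L^t\|\le0 .\tag{5}$$

Indeed, take an ergodic measure on $A$. By Lyapunov stability, its unstable manifolds in $M$ [18] lie in $A$. So $TM|_A$ and $TA$ have equally many positive Lyapunov exponents, and the quotient $\nu$ has none. The left side of (5) is the supremum of the top exponents of $\nu$ over ergodic measures [19].

**Lemma II.4.** *Let $\gamma\subset A$ be an equilibrium or a periodic orbit, and let $x_*\in\gamma$. There are a compact neighbourhood $O$ of $x_*$ in $M$, a $C^1$ submersion $\zeta:O\to\mathbb R^m$ with zero set $A\cap O$, and arbitrarily small tame balls $D$ with the following property. Let $W$ be the set of points of $O$ whose forward orbit stays in a fixed, sufficiently small neighbourhood of $\gamma$.*

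*(i) If $\gamma$ is an equilibrium, $D$ is defined by at most two $C^1$ inequalities $g_j\le0$. At each $x\in W$ with $\zeta(x)\in D$ and $g_j(\zeta(x))=0$, we have $X(g_j\circ\zeta)<0$.*

*(ii) If $\gamma$ is periodic, there is a compact $D'\subset\operatorname{int}D$ such that, for $x\in W$ with $\zeta(x)\in D$, we have $\zeta\in D'$ when the orbit of $x$ returns to $O$ after one turn.*

*Proof.* In case (ii) we work with the return map on a section through $x_*$. At the end we extend $\zeta$ to a flow box, keeping it constant along orbits.

The set $W$ lies in a local centre-stable manifold $W^{cs}$. By (5), the unstable space is tangent to $A$. Hence $W^{cs}$ is transverse to $A$, and $W^{cs}\cap A$ is the local stable manifold of $x_*$ for $v$.

Let $\zeta_c:W^{cs}\to W^c$ be the equivariant projection onto a centre manifold along the strong stable leaves. It is $C^2$ near $x_*$ [22], and it maps $W^{cs}\cap A$ to $x_*$, which we take as the origin of $W^c$. Since $v$ is hyperbolic at $\gamma$, the centre space meets $TA$ trivially. So on $W^c$ the distance to $A$ is comparable to the distance to $x_*$. It follows that $x_*$ is asymptotically stable in $W^c$.

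Complete $\zeta_c$ to a submersion $\zeta=(\zeta_s,\zeta_c):W^{cs}\to\mathbb R^m$ with zero set $W^{cs}\cap A$. The linearization on the strong stable space modulo $TA$ is a contraction. So, in a suitable norm and near $x_*$, there are $\lambda\in(0,1)$ and $K>0$ with

$$\tfrac{d}{dt}|\zeta_s|\le-\lambda|\zeta_s|+K|\zeta_c|\quad\text{or}\quad |\zeta_s^+|\le(1-\lambda)|\zeta_s|+K|\zeta_c|,$$

in cases (i) and (ii) respectively. Here $+$ denotes the next return.

For small $\rho$, take $D:=\{|\zeta_s|\le\rho\}\times D_c$, where $D_c\subset\{|\zeta_c|\le\lambda\rho/2K\}$ is given by (T1). Finally, extend $\zeta$ by a local retraction onto $W^{cs}$ that maps $A$ into $A$. Such a retraction exists by transversality. ∎

For $\gamma\subset\Lambda_i$, let $O_A$ denote a small closed ball of $A$ around $x_*$. We take it inside $\operatorname{int}O\cap\{|f-i|<1/4\}$ and inside the neighbourhood that defines $W$. Put

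$$A_i:=\{f\le i+2\sigma\},\qquad\text{so that } A_0=\varnothing,\quad A_l=A .$$

We fix $\sigma\in(0,1/8)$ so small that $W^s_v(x_*)\cap A_i\subset\operatorname{int}O_A$ whenever $\Lambda_i=\{x_*\}$.

By (5), for large $T$ and any bundle norm $|\cdot|_0$, the norm

$$\Big(\int_0^Te^{-\mu t/4}|L^tz|_0^2\,dt\Big)^{1/2}$$

grows at a rate of at most $\mu/8$ under $L^t$. Multiplying it by $e^{Kf}$ with $K$ large gives a smooth bundle norm $|\cdot|$ with

$$\tfrac d{dt}\log|L^tz|\le\begin{cases}\mu/8&\text{everywhere},\\-1&\text{where }\operatorname{dist}(f,\mathbb Z)\ge\sigma/2 .\end{cases}\tag{6}$$

Embed $\nu$ isometrically in a trivial bundle, write $x=(y,z)$, and put $|x|:=|z|$. For small $r$ we identify $\nu(r):=\{|x|\le r\}$ with a tubular neighbourhood of $A$ in $B$.

### C. Fibres of points with the same future

The tube $\nu(r)$ need not be forward invariant, so we add damping away from $A$. Let $\beta_i:A\to[0,1]$ be smooth, equal to $1$ on $\{|f-i|\le\sigma/2\}$, and supported in $\{|f-i|<\sigma\}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[3/4,\infty)$. For radii $r=r_1\ge\dots\ge r_l>0$, set

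$$\tilde X:=X-\Big(0,\ \sum_i\beta_i(y)\chi(|z|/r_i)\,z\Big).$$

From now on, $r$ is sufficiently small, and $C$ denotes constants that do not depend on $r_1,\dots,r_l$. By (6), the flow $\tilde\varphi$ of $\tilde X$ satisfies

$$\tfrac d{dt}|z|\le-\tfrac12|z|\qquad\text{if } f(y)\ge i-1+\sigma\ \text{ and }\ |z|\ge\tfrac34r_i .\tag{7}$$

In particular, $\nu(r)$ is forward invariant. Put $\varepsilon(x):=\sup_{t\ge0}|\tilde\varphi^tx|\le r$. Since $\tilde X=X$ near $A$, Lyapunov stability gives $\varepsilon(x)\to0$ uniformly as $x\to A$.

**Proposition II.5.** *There are a homeomorphism $\Phi$ of $\nu(r)$ and a continuous additive cocycle $\alpha(t,x)$, $t\ge0$, over $\tilde\varphi$ with the following properties.*

*(a) $\Phi$ fixes $A$, preserves $|x|$, and moves base points by at most $C\varepsilon(x)$. The point $\Phi(x)$ depends only on the forward orbit of $x$.*

*(b) If $\Phi(y,z)$ and $\Phi(y',z')$ lie in the same fibre, then $|y-y'|\le C|z-z'|$.*

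*(c) $|\alpha(t,x)-t|\le C\varepsilon(x)t$. If $A$ has no periodic orbit, then $\alpha(t,x)=t$.*

*(d) The semiflow $F$ defined by $F^{\alpha(t,x)}\Phi x:=\Phi\tilde\varphi^tx$ satisfies, with $\eta:=\mu/2$,*

$$|v^s(\pi F^tx)-v^{s+t}(\pi x)|\le C\,t\,\varepsilon(\Phi^{-1}x)\,e^{-\eta s}\qquad(s,t\ge0).\tag{8}$$

*Proof.* Write $\tilde X$ as $\dot y=v(y)+e(y,z)$, $\dot z=Z(y,z)$. Both $e$ and $Z$ vanish at $z=0$. Between any two points of $\nu(r)$ they change by at most $C|\Delta z|+Cr|\Delta y|$, where $\Delta$ denotes differences.

*Construction.* Along the orbit $(y(t),z(t))$ of $x$, we seek $\xi=(p,w)$ such that $b:=y+w$ and $\theta:=-\langle u(y),p\rangle$ satisfy

$$\dot b=(1+\theta)v(b),\qquad \dot p=-J(y)^{\mathsf T}p-w,\qquad p(0)=0 .$$

This reads

$$\dot\xi=H(y)\xi+\big(0,\,N(y,\xi)-e(y,z)\big),\qquad p(0)=0,\tag{9}$$

where $N$ is smooth and vanishes to second order at $\xi=0$. By Lemma II.3 and the contraction principle, (9) has a unique small bounded solution $\xi_x$, and $\sup|\xi_x|\le C\varepsilon(x)$. Put

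$$\Theta_x(t):=\int_0^t(1+\theta),\qquad P(x):=R(b(0)).$$

Then $R(b(t))=v^{\Theta_x(t)}P(x)$. Let $\Phi(y,z)$ be the parallel transport of $z$ along the short geodesic from $y$ to $P(y,z)$, for a connection that preserves $|\cdot|$. This gives (a).

*Two orbits.* Compare the orbits of $x$ and $x'$ in the norm $\|g\|:=\sup_{t\ge0}e^{-\mu t}|g(t)|$. The difference $\Delta\xi$ solves the linear equation along $y$, with a forcing term bounded by $Cr(|\Delta\xi|+|\Delta y|)+C|\Delta z|$. So (3) gives

$$\|\Delta\xi\|\le Cr\|\Delta y\|+C\|\Delta z\| .\tag{10}$$

As $x'\to x$, the bounded functions $\Delta y$ and $\Delta z$ tend to $0$ locally uniformly. Hence $\xi_x$, $P$ and $\Phi$ depend continuously on $x$.

The damping is the gradient of a convex function of $z$. So for $z$ and $z''$ in the same fibre, (6) gives

$$\langle Z(y,z)-Z(y,z''),z-z''\rangle\le(\mu/8+Cr)|z-z''|^2 .$$

Take for $z''$ the orthogonal projection of $z'$ to $\nu_y$, so that $|z''-z'|\le Cr|\Delta y|$. Young's inequality yields $\frac d{dt}|\Delta z|^2\le\mu|\Delta z|^2+Cr^2|\Delta y|^2$, and therefore

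$$\|\Delta z\|\le|\Delta z(0)|+Cr\|\Delta y\| .\tag{11}$$

Now suppose that $P(x)=P(x')$. Then $b(0)$ and $b'(0)$ lie in one fibre of $R$, which the flow contracts. Hence

$$|\Delta b(t)|\le|\Delta b(0)|+C|\Delta\Theta(t)| .$$

Since $y+w-R(y+w)$ vanishes at $w=0$, we have $|\Delta b(0)|\le C|\Delta w(0)|+Cr|\Delta y(0)|$. Integration gives $\|\Delta\Theta\|\le C\|\Delta\xi\|+Cr\|\Delta y\|$. As $y=b-w$, (10) and (11) imply

$$\|\Delta y\|\le C\|\Delta\xi\|+Cr\|\Delta y\|\le C|\Delta z(0)|+Cr\|\Delta y\| .$$

For small $r$ this proves (b).

If $\Phi x=\Phi x'$, then also $|\Delta z(0)|\le Cr|\Delta y(0)|$, so $x=x'$. Thus $\Phi$ maps each closed manifold $\{|x|=\text{const}\}$ injectively into itself, and it preserves components. By invariance of domain it is onto. So $\Phi$ is a homeomorphism.

*One orbit, two initial times.* Let $x_t:=\tilde\varphi^tx$. The functions $\xi_x(t+\cdot)$ and $\xi_{x_t}$ solve the same differential equation. Their initial $p$-components differ by $|p_x(t)|\le Ct\varepsilon(x)$. Apply (3) to their difference, with the weight $\min(e^{\mu s},K)$, and let $K\to\infty$. This gives

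$$|\xi_x(t+s)-\xi_{x_t}(s)|\le Ct\varepsilon(x)e^{-\mu s}.\tag{12}$$

Hence the limit

$$\alpha(t,x):=\lim_{s\to\infty}\big(\Theta_x(t+s)-\Theta_{x_t}(s)\big)$$

exists, with an error of at most $Ct\varepsilon(x)e^{-\mu s}$. It is continuous and additive, and it satisfies (c). In particular it is strictly increasing in $t$, so $F$ is well defined.

The $w$-component of (12), followed by $R$, gives

$$|v^{s'+\alpha(t,x)}P(x)-v^{s'}P(x_t)|\le Ct\varepsilon(x)e^{-\mu s},\qquad s':=\Theta_{x_t}(s)\le2s .$$

This is (d). ∎

We now work in the coordinates given by $\Phi$, and write $\varepsilon$ for $\varepsilon\circ\Phi^{-1}$. A *chain* is a curve $x(t)$ that follows $F$, except that at a discrete set of times it jumps inside a fibre of $\pi$. Jumps do not move base points. So (8), summed over a fine partition, shows that the Lipschitz curves $a_k(t):=v^k(\pi x(t))$, $k\ge0$, satisfy

$$|\dot a_k-v(a_k)|\le Cre^{-\eta k}\quad\text{a.e.},\tag{13}$$

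$$|a_k(t)-v^ta_k(0)|\le Ce^{-\eta k}\int_0^te^{-\eta(t-s)}\varepsilon(x(s))\,ds\le Cre^{-\eta k}.\tag{14}$$

We may therefore modify $F$ inside fibres without changing the orbit of $A$ that a point follows.

**Lemma II.6.** *Let $\gamma\subset\Lambda_i$ be as in Lemma II.4. For every sufficiently small $\bar\varrho>0$ there are a ball $D$ as in that lemma, a radius $\varrho<\bar\varrho$, and a fibre-preserving homeomorphism $\kappa$ of $\nu$, compactly supported in $\{0<|x|<\bar\varrho\}$, such that*

$$|\kappa x|\le\varrho\iff\zeta(\Phi^{-1}x)\in D\qquad(\pi x\in O_A,\ |x|\le\bar\varrho).$$

*These objects can be chosen before $r_{i+1},\dots,r_l$.*

*Proof.* Along $A$, the kernel of $D\zeta$ is $TA$. By Proposition II.5(b), $\zeta\circ\Phi^{-1}$ is therefore injective on $\{|z|\le\bar\varrho\}\subset\nu_a$, for all $a\in O_A$ and small $\bar\varrho$. By invariance of domain and compactness, the inverses form a continuous family of open embeddings of a fixed neighbourhood of $0$. Choose $D$ in this neighbourhood and apply (T2). Use the homotopy in (T2) to pass to the identity outside $O_A$.

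The set $\{f(y)\le i+1/2\}$ is forward invariant under $\tilde\varphi$, and there $\tilde X$ involves only $r_1,\dots,r_i$. The last claim follows from Proposition II.5(a). ∎

### D. Sparse sections

**Lemma II.7.** *Let $d:=\dim A\ge1$. For every $T>0$ there is $L>0$ with the following property. Let $K\subset A$ be compact, without equilibria and without periodic points of period at most $L$. Then there is a finite union $\Sigma$ of disjoint closed $(d-1)$-discs transverse to $v$ such that:*

*(i) $v^t\Sigma\cap\Sigma=\varnothing$ for $0<t\le T$;*

*(ii) $\Sigma$ contains no periodic point of period at most $L$;*

*(iii) every orbit starting in $K$ meets $\operatorname{int}\Sigma$ at a positive time.*

*Proof.* Choose $n_0$ such that $\mathbb R^{d-1}$ has arbitrarily fine covers by the interiors of closed round discs, each meeting at most $n_0$ others. Put $L:=3(d+n_0+1)T$. Call a transverse disc *slow* if no orbit segment of length $L$ meets it at two different times. There are closed discs $\Delta_1,\dots,\Delta_n$, each inside a larger slow disc, such that every orbit from $K$ meets one of them at a positive time.

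Suppose that $\Sigma$ consists of slow discs, satisfies (i), and catches in its interior all forward orbits from $\Delta_1,\dots,\Delta_{j-1}$. Each disc of $\Sigma$ is round in a parametrization of a larger slow disc. These properties persist if we slightly enlarge the radii.

The orbit segments through $d$ given discs depend on $d-1$ parameters. So the $d$-tuples of distances from their crossing points to the centres form a null set in $\mathbb R^d$. After a generic enlargement, every segment of length $L$ therefore meets $\partial\Sigma$ at most $d-1$ times.

Let $Y$ be the compact set of $a\in\Delta_j$ for which $v^{[0,L]}a$ misses $\operatorname{int}\Sigma$. Call $k\in\{1,\dots,d+n_0\}$ *free* for $a$ if $v^ta\notin\Sigma$ whenever $|t-3kT|\le T$. Each point of $Y$ has at least $n_0+1$ free values, and being free is an open condition.

Cover $Y$ by the interiors of finitely many small discs, each meeting at most $n_0$ others and having $n_0+1$ values that are free for all its points. Assign free values greedily, so that intersecting discs receive different ones. Move each disc by $v^{3kT}$, where $k$ is its value, and add it to $\Sigma$.

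Property (i) holds between old and new discs by freeness. It holds between new discs because they come from one slow disc, and intersecting ones are moved by times at least $3T$ apart. Induction on $j$ gives (iii), and slowness gives (ii). ∎

### E. Proof of Theorem II.2

*Step 1: a common trapping region.* We choose the radii in order, starting with $r_1=r$. If $\Lambda_i$ is not an equilibrium, put $r_{i+1}:=r_i$ and record the pair $(A_i,r_i)$.

If $\Lambda_i=\{x_*\}$, take $\kappa_i$ and $\varrho_i$ from Lemma II.6. By stability and (14), we can take $\bar\varrho$ so small that:

- orbits starting over $A_i$ with $|x|\le\bar\varrho$ stay in $\{|x|<r_i/2\}$, so they are undamped;
- $\Phi^{-1}x\in W$ whenever $\pi x\in W^s_v(x_*)\cap A_i$ and $|x|\le\bar\varrho$.

By compactness, the strict inequalities of Lemma II.4(i) then hold on $\{|\kappa_ix|=\varrho_i\}$ over a neighbourhood of $W^s_v(x_*)\cap A_i$. This neighbourhood contains $\operatorname{cl}(A_i\setminus v^{-k}A_{i-1})$ for some large $k$. Record the two pairs

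$$(A_i\cap v^{-k}A_{i-1},\,r_i)\quad\text{and}\quad(A_i,\,\varrho_i).$$

Choose $r_{i+1}<\varrho_i$ so that $\nu(r_{i+1})$ misses the support of $\kappa_i$.

List the recorded pairs as $(E_j,s_j)$. The sets $E_j$ increase and the radii $s_j$ do not. Let $\kappa$ be the composition of the $\kappa_i$, whose supports are disjoint, and set

$$\Omega:=\bigcup_j\{x:\pi x\in E_j,\ |\kappa x|\le s_j\}.$$

This is a compact neighbourhood of $A$. Since $v^tE_j\subset\operatorname{int}E_j$ for $t>0$, we can compose $\kappa$ with the radial rescaling that takes $|\cdot|$ to the norm defining $\psi$, and obtain a fibre-preserving homeomorphism $\hat\kappa$ with

$$\psi^t(\hat\kappa\Omega)\subset\operatorname{int}\hat\kappa\Omega\qquad(t>0).\tag{15}$$

We also have $F^t\Omega\subset\operatorname{int}\Omega$ for $t>0$. Indeed, by (13), each function $f(a_k(t))$ is strictly decreasing near the levels $i+2\sigma$. So a base point in $E_j$ enters $\operatorname{int}E_j$ at once and stays there. Over $\operatorname{cl}(E_j\setminus E_{j-1})$, orbits cross the wall $\{|\kappa x|=s_j\}$ strictly inwards. This follows from (7) for the radii $r_i$, and from the choice of $k$ for the radii $\varrho_i$.

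*Step 2: jumps.* The damping may have created invariant sets in $\Omega\setminus A$, and we now remove them. Fix $i$ such that $\Lambda_i$ is not an equilibrium.

For $0<\varrho'<\varrho<0.8r_i$, a *$(\varrho',\varrho)$-compression* is a radial isotopy $c^\lambda$, $\lambda\in[0,1]$, of the fibres with the following properties. It starts at the identity, never increases $|x|$, and is supported in $\{\varrho'\le|x|\le0.9r_i\}$. Its final map satisfies $c^1(\nu(0.8r_i))\subset\nu(\varrho)$.

Choose $\rho_1$ so that $F$-orbits starting over $A_i$ in $\nu(\rho_1)$ stay in $\{|x|<r_i/2\}$. They are reparametrized orbits of $X$ and converge uniformly to $A$. Choose $T_1$ so that they lie in $\nu(\rho_1/2)$ from time $T_1$ on.

To each periodic orbit $\gamma\subset\Lambda_i$ we attach a point $x_\gamma\in\gamma$ and an isotopy $I_\gamma^\lambda$.

- If the period exceeds $T_1+1$, then $I_\gamma^\lambda$ is a $(\rho_1/2,\rho_1)$-compression.
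- For the finitely many other orbits, take $\kappa_\gamma$ and $\varrho$ from Lemma II.6 at $x_*=x_\gamma$. We take $\bar\varrho<\rho_1$ so small that, by stability, $\varepsilon$ on $\nu(\bar\varrho)$ is negligible compared with $O_A$ and with the neighbourhood defining $W$. Choose $\varrho'<\varrho$ so that $\zeta\Phi^{-1}x\in D'$ implies $|\kappa_\gamma x|\le\varrho'$, for $x\in\nu(\bar\varrho)$ over $O_A$. Put $I_\gamma^\lambda:=\kappa_\gamma^{-1}c^\lambda\kappa_\gamma$, where $c^\lambda$ is a $(\varrho',\varrho)$-compression.

There is a single $\rho\in(0,\rho_1/2)$ such that *all* $I_\gamma^\lambda$ fix $\nu(\rho)$ pointwise. Choose $T$ so that $F$-orbits starting over $A_i$ in $\nu(2\rho)$ lie in $\nu(\rho)$ from time $T$ on. Let $I^\lambda$ be a $(\rho,2\rho)$-compression.

Take $L$ from Lemma II.7, and let $\Gamma$ be the finite set of periodic orbits in $\Lambda_i$ of period at most $L$. Let $K$ be $\Lambda_i$ minus small open isolating neighbourhoods of these orbits, and take $\Sigma$ from the lemma. An orbit of $v$ that tends to $\Lambda_i$, but to no member of $\Gamma$, accumulates on $K$. So it meets a fixed compact set $\Sigma'\subset\operatorname{int}\Sigma$ at arbitrarily large times.

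For $\gamma\in\Gamma$, of period $T_\gamma$, choose a transverse disc $\Sigma_\gamma$ that meets $\gamma$ only in its centre $x_\gamma$. We take these discs so small that the tubes $v^{[0,T_\gamma]}\Sigma_\gamma$ are disjoint from each other and from $v^{[0,T]}\Sigma$. On the union of $\Sigma$ and the $\Sigma_\gamma$, fix a continuous $\lambda$ with values in $[0,1]$. It equals $0$ near the boundary, and $1$ near $\Sigma'$ and near the points $x_\gamma$.

Now take a new, large $k$, and let $k_\gamma$ be the largest multiple of $T_\gamma$ not exceeding $k$. A point $x$ over $a$ jumps according to the rule

$$x\mapsto\begin{cases}I^{\beta_i(a)\lambda(v^ka)}x&\text{if }v^ka\in\Sigma,\\[2pt] I_\gamma^{\beta_i(a)\lambda(v^{k_\gamma}a)}x&\text{if }v^{k_\gamma}a\in\Sigma_\gamma .\end{cases}\tag{16}$$

The sets on which the jumps occur are disjoint unions of fibres. By (13), they are local sections of $F$ when $k$ is large. We make this construction for every $\Lambda_i$ that is not an equilibrium. All jumps are supported in a compact subset of $\operatorname{int}\Omega\setminus A$.

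*Step 3: every chain in $\Omega$ that obeys (16) converges to $A$.* The base point of such a chain eventually stays in one layer $A_i\setminus A_{i-1}$. Restart the chain there, and put $a:=\pi x(0)$. By (14), the orbit $v^ta$ stays within $Cr$ of the base point, so it tends to $\Lambda_i$.

Suppose that $\Lambda_i$ is an equilibrium. Since we may restart at any later time, the base point never lies in the set $v^{-k}A_{i-1}$ of Step 1. Hence $|\kappa x(t)|\le\varrho_i$. The chain is then an undamped orbit without effective jumps, and it converges.

Otherwise, (7) and (14) show that eventually $|x(t)|\le0.8r_i$ and $\beta_i(\pi x(t))=1$. The errors in (13) and (14) are as small as we wish by the choice of $k$, uniformly over all chains. There are two cases.

(i) The orbit $v^ta$ tends to no member of $\Gamma$. Then at some late time $a_k$ crosses $\Sigma$ at a point where $\lambda=1$, and the chain jumps into $\nu(2\rho)$. By Lemma II.7(i) and the choice of the tubes, it meets no section during the next $T$ units of time. From then on its $F$-orbit stays in $\nu(\rho)$, where the jumps of this layer are trivial. So the chain converges.

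(ii) The orbit $v^ta$ tends to $\gamma\in\Gamma$. Then eventually the chain meets only the section of $\gamma$, once per turn and with $\lambda=1$.

If $T_\gamma>T_1+1$, the chain jumps into $\nu(\rho_1)$ and returns in $\nu(\rho_1/2)$. All later jumps are trivial.

If $T_\gamma\le T_1+1$, every such jump lands in $\{|\kappa_\gamma x|\le\varrho\}\subset\nu(\bar\varrho)$. So $\varepsilon(x(t))$ stays negligible. Since $k_\gamma$ is a multiple of the period, (14) shows that late jumps occur over $O_A$ and land in $\Phi(W)$. By Lemma II.4(ii), the chain returns with $|\kappa_\gamma x|\le\varrho'$. The next jump is then trivial, and by induction so are all later ones.

For either period, the chain ends as an undamped orbit, so it converges.

*Step 4: the homeomorphism.* We spread each jump over a flow box. For small $\tau$, the map $(x,t)\mapsto F^tx$ embeds the product of the sections with $[0,\tau]$. In these boxes, replace the segment $t\mapsto F^tx$ by $t\mapsto F^t(\mathcal I^{t/\tau}x)$. Here $\mathcal I^s$ is the map (16) with its exponent multiplied by $s$.

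We obtain a continuous injective semiflow $G$ on $\Omega$, which is a local flow on $\operatorname{int}\Omega$. It equals $F$ near $A$ and near $\partial\Omega$, and $G^t\Omega\subset\operatorname{int}\Omega$ for $t>0$. Outside the boxes its orbits are the chains of Step 3.

The set $A$ is stable for $G$ and attracts every point of the compact set $\Omega$. Hence $G^t\Omega\to A$ uniformly. It follows that $(x,t)\mapsto G^tx$ is a homeomorphism $\partial\Omega\times[0,\infty)\to\Omega\setminus A$. By (15), the same holds for $\psi$ and $\hat\kappa\Omega$. Define $h_0:\Omega\to\hat\kappa\Omega$ by

$$h_0(G^tx):=\psi^t\hat\kappa x\quad(x\in\partial\Omega,\ t\ge0),\qquad h_0|_A:=\mathrm{id}.$$

This is a bijection, and it is continuous off $A$. As $t\to\infty$, both $G^tx$ and $\psi^t\hat\kappa x$ tend to $A$, uniformly in $x\in\partial\Omega$. Their base points are $\pi G^tx$ and $v^t\pi x$. Since $\varepsilon\to0$ uniformly along the chains, the first bound in (14), with $k=0$, shows that the distance between these base points tends to $0$ uniformly. So $h_0$ is continuous at $A$, and it is a homeomorphism that conjugates $G$ to $\psi$.

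For large $s$, the neighbourhood $Q:=\Phi^{-1}(G^s\Omega)$ of $A$ lies in $U$ and is unaffected by damping and jumps. Moreover, $\varphi^tQ\subset\operatorname{int}Q$ for $t>0$. By Proposition II.5(c), after increasing $s$, the map $h:=h_0\circ\Phi$ satisfies (2) on $Q$ for $t\ge0$.

Every orbit in $B\setminus A$ crosses $\partial Q$ exactly once, and every orbit in $\nu\setminus A$ crosses $h(\partial Q)$ exactly once. Extend $h$ by

$$h(\varphi^{-t}x):=\psi^{-t}h(x)\qquad(x\in\partial Q,\ t\ge0).$$

This is a homeomorphism $B\to\nu$ that preserves time outside $Q$ and on $A$, which proves (2) and (I). Statement (II) follows from Proposition II.5(c). ∎

### F. Consequences

**Corollary II.8** (The canonical system). *Under Assumption II.1, for every neighbourhood $U$ of $A$ there is a homeomorphism $B\to\nu$, fixing $A$, that conjugates $\varphi^t$ to $(y,z)\mapsto(y,e^{-t}z)$ along all orbit segments outside $U$.*

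In normal coordinates near $A$, this is the flow of $-\frac12\nabla d(\cdot,A)^2$. Up to a constant factor, it is the system proposed in [1].

*Proof.* Take $h$ from Theorem II.2 and a closed disc bundle in $h(U)$. Its boundary is a cross-section both for $\psi$ and for the radial flow. Extend the identity of the disc bundle along backward orbits of the two flows, and compose the result with $h$. ∎

In discrete time, periodic orbits cause no loss.

**Corollary II.9** (Discrete time). *Let $g$ be a smooth diffeomorphism, and let $A$ be a compact connected invariant smooth submanifold without boundary, of positive codimension. Suppose that $A$ is asymptotically stable and that $g|_A$ satisfies Axiom A and strong transversality. Then $g$, on the whole basin, is topologically conjugate to a linear contraction of the normal b'undle that covers $g|_A$.*

*Proof.* Apply Theorem II.2 to the suspension, which has a clock $\vartheta$ with values in $\mathbb R/\mathbb Z$ and $\dot\vartheta=1$. The basin deformation retracts onto the attractor. So $\vartheta-\vartheta\circ\pi\circ h$ has a continuous real lift $s$ that vanishes on the attractor. It satisfies

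$$s(\varphi^tx)=s(x)+t-\alpha(t,x).$$

Hence $x\mapsto\psi^{s(x)}h(x)$ is a conjugacy of flows that preserves the clock. It is a continuous bijection, so it is a homeomorphism by invariance of domain. Restrict it to $\vartheta=0$. ∎

**Remark II.10** (Asymptotic stability equals exponential stability). By (2), $|h(\varphi^tx)|\le e^{-(1-\delta)t}|h(x)|$ for $t\ge0$, in the norm defining $\psi$. This extends the corresponding result of [3] from points to the attractors of Assumption II.1. In case (II), with $\nu$ and its connection trivial, the $z$-components of $h$ are continuous Koopman eigenfunctions with eigenvalue $-1$. Together with the asymptotic phase $\pi\circ h$, they form global coordinates on $B$.

## III. Examples

We first apply the theorem and then show what it cannot do without. Throughout, $\omega(z):=z^3/(1+z^2)$. Nonzero solutions of $\dot z=-\omega(z)$ satisfy $|z(t)|\asymp t^{-1/2}$ as $t\to\infty$.

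### A. Degenerate attraction

For (1), put $V:=z^2e^{-2\cos y_1}$. For $z\ne0$,

$$(1+z^2)\tfrac d{dt}\log V=-\sin^2y_1-2z^2+2z\sin y_1\cos y_2\le-z^2 .$$

So the torus is globally asymptotically stable. The flow on it is Morse–Smale and has no periodic orbit. Theorem II.2(II) gives the conjugacy announced in Section I.

For a chaotic example, let $v$ be an Anosov field on a closed manifold, let $g$ be any smooth vector field there, and let $c>0$ be smooth. The system $\dot y=v(y)+zg(y)$, $\dot z=-c(y)\omega(z)$ is topologically equivalent to $\dot y=v(y)$, $\dot z=-z$.

### B. Time cannot always be preserved

On $\mathbb S^1\times\mathbb R$, consider $\dot y=1+z^2$, $\dot z=-\omega(z)$. Assumption II.1 holds. A conjugacy to $\psi$ that fixes $A$ would force $y(t)-t$ to converge modulo $2\pi$. But $y(t)-t$ is continuous and grows like $\log t$ off $A$. So the reparametrization in (2) is needed when there are periodic orbits.

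### C. Hyperbolicity inside $A$ cannot be omitted

Consider $\dot y=1-\cos y+z^2$, $\dot z=-\omega(z)$. Since $\int z^2\,dt=\infty$, every orbit off $A$ accumulates on the whole circle. For the canonical flow, every orbit converges to the equilibrium. The two flows are not equivalent.

### D. Transversality cannot be omitted

Let $v$ be a gradient-like field on a closed surface, with finitely many equilibria, all hyperbolic. Suppose that $v=(y_1,-y_2)$ in a chart around a saddle $x_1$. Suppose also that the separatrix through $(1,0)$ ends at another saddle $x_2$, and that the opposite one ends at a sink. Let $g\ge0$ be a bump function with small support around $(1,0)$ and $g(1,0)>0$. Consider

$$\dot y=v(y)+z\,g(y)\,\partial_{y_2},\qquad\dot z=-\omega(z).$$

For the canonical flow, the closure of $W^s(x_2)$ contains the whole fibre over $x_1$. So it meets $W^s(x_1)\setminus A$.

In the present system, take orbits that start ever closer to a point of $W^s(x_1)\setminus A$. If they leave along the first separatrix, they reach the support of $g$ after a time $T\to\infty$, with $y_2=O(e^{-T})$ and $|z|\asymp T^{-1/2}$. They exit it with $|y_2|\asymp T^{-1/2}$, so they miss $x_2$. If they leave along the other separatrix, they go to the sink. Thus the closure of $W^s(x_2)$ does not meet $W^s(x_1)\setminus A$, and no equivalence to $\psi$ fixes $A$.

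## IV. Discussion

Under Assumption II.1, the flow on the attractor and its normal bundle determine the orbit structure of the entire basin. In control terms, any two smooth feedbacks that asymptotically stabilize $A$, produce complete fields, and induce the same structurally stable flow on $A$ give equivalent closed loops on their basins. The hypothesis on $A$ is open and dense among gradient fields [28], and among all smooth fields on a circle or a closed orientable surface [29].

Completeness is only a convenience. Otherwise, one slows $X$ down outside a given compact subset of $B$, and the conclusions hold for orbit segments in that subset.

Several questions remain. Examples C and D show that neither half of structural stability can simply be dropped, but we have not proved a converse to Theorem II.2. We make no claim about the regularity of $h$ beyond continuity. Finally, our proof uses smoothness of both $X$ and $A$, so it covers neither fractal attractors nor the discontinuous fields of [1]. For the latter, finite-time convergence rules out (2), and it is natural to ask whether Corollary II.8 survives.
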